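\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{{\rm E}}
\newcommand{\PP}{{\rm P}}
\newcommand{\I}{\mathbb I}
\newcommand{\Xb}{\mathbf X}
\newcommand{\Yb}{\mathbf Y}
\newcommand{\Sb}{\mathbf S}
\newcommand{\Ub}{\mathbf U}
\newcommand{\vb}{\mathbf v}
\newcommand{\wb}{\mathbf w}
\newcommand{\mb}{\mathbf m}
\newcommand{\rb}{\mathbf r}
\newcommand{\ab}{\mathbf a}
\newcommand{\thetab}{{\boldsymbol\theta}}
\newcommand{\sigb}{{\boldsymbol\sigma}}
\newcommand{\Env}{{\rm Env}}
\newcommand{\Pow}{{\rm Pow}}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{When does a uniformly optimal test for\\ high-dimensional spherical location exist?}
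\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rotationally symmetric distribution on the unit sphere of $\mathbb R^p$ is described by a location $\thetab$ and by a distribution $F$ on $[-1,1]$. The Watson test of $\mathcal H_0:\thetab=\thetab_0$ is known to be valid in high dimensions for virtually any $F$. We determine when a test can also be \emph{optimal} for virtually any $F$. The dimension $p$ diverges at an arbitrary rate with the sample size $n$. The distribution $F$ may depend on $n$ and may be discrete or singular; it is subject only to a tail condition that rules out a lone extreme observation. The angle between $\thetab$ and $\thetab_0$ is at least $\delta_n$ and at most a constant smaller than $\pi/2$. We prove that one test can asymptotically match, for all such $F$ and angles, the maximin similar test designed for each of them if and only if $n\le p-2$ eventually and $\min(n,\delta_n^{-2})=o(\sqrt p)$. In that case an explicit sign test with empirical Bayes weights does so, and its size is exact. The proof rests on a formula for the power envelope that requires no smoothness and holds for all $n\le p-2$. In the same range, we obtain the optimal power of tests for the direction of a covariance spike based on the projected observations.
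\end{abstract}

\section{Introduction}

Observations that are normalized to have unit length, such as gene expression profiles or word frequencies, lie on a sphere $\mathcal S^{p-1}\subset\mathbb R^p$ whose dimension often exceeds the sample size $n$. The standard semiparametric model for such data is rotational symmetry about a location $\thetab$, with the distribution $F$ of the projection on $\thetab$ left unspecified. The spherical location problem is to test $\mathcal H_0:\thetab=\thetab_0$ in this model.

Ley, Paindaveine and Verdebout \cite{LPV} showed that the test of Watson \cite{Wat}, once standardized, keeps its level however fast $p$ grows with $n$, under a very weak condition on $F$. A sign test with the same property is studied in \cite{PV16}. Optimality was taken up by Paindaveine and Verdebout \cite{PV20}, whose work is the closest to ours. They found the optimal invariant tests in the Fisher--von Mises--Langevin (FvML) model, in all concentration regimes, and they computed local powers of the Watson test under general rotational symmetry. Their optimality results are parametric. They leave open how much power is available under a general $F$, and whether it can be obtained without knowing $F$.

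Classical theory gives little hope of an answer that is uniform in $F$. In fixed dimension, adaptive procedures estimate a score function and are efficient at each fixed regular density \cite{Sto,Bic}, but information bounds cannot in general be attained uniformly over large models \cite{RB}. In high dimensions, however, a pointwise statement is of little use, since $F$ naturally changes with $p$.

We show that high dimensionality makes uniform optimality possible, and we find exactly when. Consider all sequences $F_n$ that satisfy Condition (R) below, which only says that one observation is not far more extreme than all others. Consider all angles between $\thetab$ and $\thetab_0$ in $[\delta_n,\bar\varphi]$, with $\bar\varphi<\pi/2$ fixed. The benchmark is the largest power that a similar test can guarantee when it is designed for the true $F_n$ and the true angle. Theorem~\ref{main} states that a single test attains all these benchmarks asymptotically if and only if
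\[
n\le p-2\ \text{ for large }n,\qquad\text{and}\qquad \min(n,\delta_n^{-2})=o(\sqrt p).
\]
Thus all angles up to $\bar\varphi$ can be handled if $n=o(\sqrt p)$. From $n\asymp\sqrt p$ up to $n=p-2$, the critical angle is $p^{-1/4}$. With one more observation, uniform optimality is impossible at every angle. When the two conditions hold, the optimal test is explicit and has exact size under every null distribution.

Two facts drive the positive result. First, a wrong axis smooths the data: the projection on $\thetab_0$ is a multiple of the projection on $\thetab$ plus nearly Gaussian noise. The optimal weights are therefore given by a version of Tweedie's formula \cite{Rob,Efr}, and they can be estimated for arbitrary $F$, in the spirit of kernel empirical Bayes methods \cite{Zha,BG}. Second, rotational symmetry is rigid. If the conditional mean of the tangent component is small, then its whole conditional distribution is nearly Gaussian. This is why no test can improve on the best quadratic statistic in the signs, up to $n=p-2$.

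Section~\ref{prelim} introduces the model and a class of exact tests. Section~\ref{envsec} derives the power envelope. Section~\ref{testsec} states the main theorem and constructs the optimal test. Section~\ref{spike} treats spiked covariance matrices, and Section~\ref{nec} proves that our conditions are necessary. The technical lemmas are proved in an Appendix.

\section{Rotational symmetry and weighted sign tests}\label{prelim}

Throughout, $p=p_n\to\infty$ as $n\to\infty$, $d:=p-1$, and the index $n$ is usually omitted. We fix $\alpha\in(0,1)$ and $\bar\varphi\in(0,\pi/2)$, and put $z_\alpha:=\Phi^{-1}(1-\alpha)$ and $\bar c:=\cos\bar\varphi$. The letter $G$ denotes a standard normal variable, and $C$ a constant that may change from line to line.

We write $\Xb\sim\mathcal R(\thetab,F)$ if $T:=\thetab'\Xb$ has distribution $F$ and $\Xb-T\thetab$ is $\beta:=\sqrt{1-T^2}$ times an independent uniform unit vector of $\thetab^\perp$. Given a random sample $\Xb_1,\dots,\Xb_n$, write
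\[
\Xb_i=t_i\thetab_0+u_i\Sb_i,\qquad t_i:=\thetab_0'\Xb_i,\qquad u_i:=\sqrt{1-t_i^2},\qquad x_i:=\sqrt d\,t_i .
\]
The \emph{signs} $\Sb_i$ are unit vectors of $\thetab_0^\perp$, which we identify with $\mathbb R^d$. If $u_i=0$, draw $\Sb_i$ uniformly and read $x_i/u_i$ as $0$. Under $\mathcal H_0$, the signs are i.i.d.\ uniform and independent of the $t_i$'s.

For $\wb\in\mathbb R^n$, define
\[
D(\wb):=\Big(\sum_{i<j}w_i^2w_j^2\Big)^{1/2},\qquad
Q(\wb):=\frac{\sqrt d}{D(\wb)}\sum_{i<j}w_iw_j\,\Sb_i'\Sb_j .
\]
Whenever $D(\wb)=0$ would appear in a denominator, $\wb$ is replaced with $(1,\dots,1)'$. The test $\psi(\wb)$ rejects when $Q(\wb)$ exceeds the $(1-\alpha)$-quantile of its (continuous) distribution under i.i.d.\ uniform signs, with $\wb$ held fixed. If $\wb$ is a function of $t_1,\dots,t_n$, this test is \emph{similar}: its size is exactly $\alpha$ under every $\mathcal R(\thetab_0,F)$. Up to normalization, $w_i=u_i$ gives the statistic of \cite{LPV}, and $w_i=1$ that of \cite{PV16}. The next result shows that the critical value tends to $z_\alpha$, uniformly in $\wb$.

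\begin{proposition}\label{null}
If the signs are i.i.d.\ uniform, then $|\E e^{{\rm i}aQ(\wb)}-e^{-a^2/2}|\le a^2\sqrt{2/d}$ for all $n\ge2$, $\wb\in\mathbb R^n$ and $a\in\mathbb R$.
\end{proposition}

\begin{proof}
Let $\mathbf M_k:=\sum_{i<k}w_i\Sb_i$, $b_k:=\sum_{i<k}w_i^2$ and $\pi_k:=w_k^2b_k/D(\wb)^2$, so that $\sum_k\pi_k=1$. Then $Q(\wb)=\sum_kY_k$ with $Y_k:=\sqrt d\,w_k\mathbf M_k'\Sb_k/D(\wb)$. Given the earlier signs, $Y_k$ is distributed as $w_k\|\mathbf M_k\|\sqrt d\,\xi/D(\wb)$, where $\xi$ is a coordinate of a uniform sign. We have $\E|\|\mathbf M_k\|^2-b_k|\le b_k\sqrt{2/d}$. Writing $G=\xi\chi_d$ with an independent chi variable, we also have $\E|d\xi^2-G^2|\le\sqrt{2/d}$. Since $z\mapsto\cos\sqrt z$ is $\frac12$-Lipschitz, the conditional characteristic function of $Y_k$ is within $a^2\pi_k\sqrt{2/d}$ of $e^{-a^2\pi_k/2}$ in $L^1$. Telescoping over $k$ gives the result.
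\end{proof}

For a test $\psi$ and an angle $\varphi\in(0,\bar\varphi]$, define the guaranteed power and the \emph{power envelope} by
\[
\Pow_n(\psi;F,\varphi):=\inf_{\thetab:\,\thetab'\thetab_0=\cos\varphi}\E_{\thetab,F}[\psi],
\qquad
\Env_n(F,\varphi):=\sup_{\psi\text{ similar}}\Pow_n(\psi;F,\varphi).
\]
The tests in the supremum may be randomized and may depend on $F$ and $\varphi$. A sequence $\psi_n$ has \emph{asymptotic level $\alpha$} if $\limsup_n\sup_F\E_{\thetab_0,F}[\psi_n]\le\alpha$.

Our only assumption on a sequence $F_n$ is the following. Let $T_1,\dots,T_n$ be i.i.d.\ from $F_n$, and let $Z_{(1)}\ge Z_{(2)}$ be the two largest of the $Z_i:=|T_i|/\sqrt{1-T_i^2}\in[0,\infty]$. We require that
\begin{equation}
\lim_{M\to\infty}\limsup_{n\to\infty}\PP\big[Z_{(1)}>M(Z_{(2)}+p^{-1/4})\big]=0. \tag{R}
\end{equation}
This condition involves no smoothness. It holds whenever $\max_i|T_i|=O_\PP(p^{-1/4})$. It also allows arbitrarily high concentration: it holds for all point masses, and for spiked normal distributions with any spike strength (Lemma~\ref{spikelem}). It excludes samples in which one observation, on its own, gives away the direction of $\thetab$.

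\section{The power envelope}\label{envsec}

Consider an alternative $\thetab=c\thetab_0+s\vb$, where $c:=\cos\varphi$, $s:=\sin\varphi$ and $\vb$ is a unit vector of $\thetab_0^\perp$. Put $\tau:=s/c$. For a generic observation, let $r:=\vb'\Sb$ and $y:=\sqrt d\,r$. We have $(s\thetab_0-c\vb)'\Xb=\beta\xi$, where $\xi$ is independent of $T$ and is distributed as a coordinate of a uniform unit vector of $\mathbb R^d$. The density of $\Gamma:=\sqrt d\,\xi$ is $\nu(g)\propto(1-g^2/d)_+^{(d-3)/2}$. Elementary geometry gives
\begin{equation}\label{geom}
x=c\sqrt d\,T+s\beta\Gamma,\qquad ur=sT-c\beta\xi,\qquad u^2(1-r^2)=\beta^2(1-\xi^2).
\end{equation}
Hence $u>0$ almost surely, and
\begin{equation}\label{drift}
y=\tau\,\frac xu-\frac{\beta\Gamma}{cu},\qquad\text{with}\qquad\frac\beta u\le\frac1{\sqrt{1-\xi^2}} .
\end{equation}
Let $\mu_t$ be the conditional distribution of $y$ given $t$, and let $m(t)$ be its mean. These depend on $(F,\varphi)$ but not on $\vb$. Put $\mb:=(m(t_1),\dots,m(t_n))'$ and
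\[
\Lambda:=\frac{D(\mb)}{\sqrt d}=\Big(\frac1d\sum_{i<j}m(t_i)^2m(t_j)^2\Big)^{1/2}.
\]
An inverse regression function of this kind also governs detection rates in single-index models \cite{LZL,Dam}. Here it gives the exact envelope.

\begin{theorem}\label{env}
Let $n\le p-2$, let $F_n$ satisfy {\rm(R)}, and let $\varphi_n\in(0,\bar\varphi]$. Then
\[
\Env_n(F_n,\varphi_n)=\E[\Phi(\Lambda-z_\alpha)]+o(1).
\]
If $\Lambda$ converges in probability to a constant $\ell$, then moreover $\limsup_n\Pow_n(\psi_n;F_n,\varphi_n)\le\Phi(\ell-z_\alpha)$ for all tests $\psi_n$ with asymptotic level $\alpha$, similar or not.
\end{theorem}

The proof is conditional on the $t_i$'s, and uses four lemmas that are proved in the Appendix. Let $\eta:=\bar c^2/1152$, and let $\varrho(\mu)$ be the Prokhorov distance from $\mu$ to the standard normal distribution. The first two lemmas describe the conditional distributions.

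\begin{lemma}\label{moments}
Let $\varphi_n\in(0,\bar\varphi]$.
{\rm(i)} If $t$ is measurable with respect to a $\sigma$-field $\mathcal G$, then $V:=\E[\exp\{\eta(y-\E[y|\mathcal G])^2\}\,|\,\mathcal G]$ satisfies $\E V^8\le2$.
{\rm(ii)} If $n\le p-2$ and {\rm(R)} holds, then $\|\mb\|^2=O_\PP(\sqrt d(1+\Lambda))$.
\end{lemma}

\begin{lemma}\label{rigid}
Let $F_n$ be arbitrary and $\varphi_n\in(0,\bar\varphi]$. If $m(t)=o_\PP(1)$, then $\varrho(\mu_t)=o_\PP(1)$.
\end{lemma}

The other two concern a deterministic \emph{array}, by which we mean a sequence of $n$-tuples $(\mu_1,\dots,\mu_n)$ of distributions on $[-\sqrt d,\sqrt d]$, with $n\le d-1$. Let $y_i\sim\mu_i$ be independent, with means $m_i$. Put $e_i:=y_i-m_i$, $V_i:=\E\exp(\eta e_i^2)$, $r_i:=y_i/\sqrt d$ and $\Lambda:=D(\mb)/\sqrt d$. Under $\PP_0$, the signs are i.i.d.\ uniform. Under $\PP_1$, a unit vector $\vb$ is drawn uniformly and
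\[
\Sb_i=r_i\vb+\sqrt{1-r_i^2}\,\Ub_i ,
\]
with independent uniform unit vectors $\Ub_i$ of $\vb^\perp\subset\mathbb R^d$. For $\mu_i=\mu_{t_i}$, this is the conditional distribution of the signs under the alternative, averaged over $\vb$. Finally, let
\[
\Delta(\wb):=\frac1{\sqrt d\,D(\wb)}\sum_{i<j}w_iw_jm_im_j,\qquad
{\rm err}(\wb):=\inf_{k\ge0}\frac{\|k\wb-\mb\|^2}{\sqrt d+\|\mb\|^2}.
\]

\begin{lemma}\label{power}
Consider an array with $\sum_iV_i^8=O(n)$ and $\|\mb\|^2=O(\sqrt d(1+\Lambda))$, and deterministic weights $\wb$.
{\rm(i)} If $\Lambda=O(1)$, then $Q(\wb)-\Delta(\wb)$ is asymptotically standard normal under $\PP_1$.
{\rm(ii)} If ${\rm err}(\wb)\to0$, then $\E_1[\psi(\wb)]=\Phi(\Lambda-z_\alpha)+o(1)$.
\end{lemma}

\begin{lemma}\label{upper}
Consider an array with {\rm(a)} $\sum_iV_i^8=O(n)$, {\rm(b)} $\|\mb\|^2=O(\sqrt d)$ and {\rm(c)} $\sum_i\varrho(\mu_i)=o(d)$. Then, uniformly over all tests $\psi$ based on the signs,
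\[
\E_1[\psi]\le\Phi\big(\Lambda+\Phi^{-1}(\E_0[\psi])\big)+o(1).
\]
\end{lemma}

Since these two lemmas hold for every array, their remainders are uniform over arrays that satisfy the assumptions with given bounds. They therefore apply to random arrays and weights, with $O_\PP$ and $o_\PP$ in place of $O$ and $o$.

\begin{proof}[Proof of Theorem~\ref{env}]
The test $\psi(\mb)$ is similar and its power does not depend on $\vb$. By Lemmas~\ref{moments} and~\ref{power}, this power is $\E[\Phi(\Lambda-z_\alpha)]+o(1)$.

Conversely, let $\psi$ be any test. We may assume that it is symmetric in the observations. Let $a_0$ and $a_1$ be its conditional rejection probabilities given $t_1,\dots,t_n$, under $\PP_0$ and $\PP_1$. Then $\Pow_n(\psi;F_n,\varphi_n)\le\E[a_1]$. We claim that
\begin{equation}\label{cond}
a_1\le\Phi(\Lambda+\Phi^{-1}(a_0))+o_\PP(1)\quad\text{on }\{\Lambda\le M\},\text{ for each fixed }M.
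\end{equation}
On this event, (a) and (b) hold in probability by Lemma~\ref{moments}. Passing to subsequences, there are three cases. If $n/d\to0$, then (c) is trivial. If $m(t)=o_\PP(1)$, then (c) holds in probability by Lemma~\ref{rigid}. In the remaining case, $n>\eps d$ and $\PP[|m(t)|>\eps]>\eps$ for some $\eps>0$. Then $\|\mb\|^2/\sqrt d\to\infty$ in probability, so $\PP[\Lambda\le M]\to0$. Thus Lemma~\ref{upper} gives \eqref{cond}.

If $\psi$ is similar, then $a_0\equiv\alpha$. To see this, write its size under $\mathcal R(\thetab_0,\sum_j\pi_j\delta_{t_j})$ as a homogeneous polynomial in $\pi_1,\dots,\pi_n$, equate it with $\alpha(\sum_j\pi_j)^n$, and compare the coefficients of $\pi_1\cdots\pi_n$. Letting $M\to\infty$ in \eqref{cond} then proves the first claim. The second follows from \eqref{cond} and Jensen's inequality, because $a\mapsto\Phi(\ell+\Phi^{-1}(a))$ is concave and $\E[a_0]$ is the size of $\psi$ under a null distribution.
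\end{proof}

\section{A uniformly optimal test}\label{testsec}

Let $\delta_n\in[0,\bar\varphi]$. We call tests $\psi_n$ \emph{uniformly optimal beyond $\delta_n$} if they have asymptotic level $\alpha$ and
\[
\limsup_{n\to\infty}\big\{\Env_n(F_n,\varphi_n)-\Pow_n(\psi_n;F_n,\varphi_n)\big\}\le0
\]
for every sequence $F_n$ satisfying (R) and all positive angles $\varphi_n\in[\delta_n,\bar\varphi]$.

By Lemma~\ref{power}, it suffices to estimate $\sigb:=\mb/\tau$. We will see that $\sigma_i$ is close to $x_i/u_i+\dot f(x_i)/f(x_i)$, where $f$ is the density of $x$ and $\dot f$ its derivative. This expression involves only the distribution of the observed $x_i$'s, which suggests the following construction.

Fix a continuously differentiable kernel $K$ on $\mathbb R$, supported in $[-1,1]$, with $\int K=1$ and $\int z^jK(z)\,dz=0$ for $j=1,\dots,5$. For $h\in(0,1]$, a trial value of $s$, put
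\[
\omega_h:=hd^{1/4},\qquad L_h:=d^{1/4}\omega_h^{1/2},\qquad a_h(x):=h\,(|x|/L_h)^{1/5}.
\]
If $0<|x_i|\le L_h$, set $a:=a_h(x_i)$ and
\begin{equation}\label{kde}
\hat f_{i}:=\frac1{(n-1)a}\sum_{j\ne i}K\Big(\frac{x_i-x_j}a\Big),\qquad
\hat g_{i}:=\frac1{(n-1)a^2}\sum_{j\ne i}\dot K\Big(\frac{x_i-x_j}a\Big).
\end{equation}
If also $\hat f_i>0$, let $\hat q_i$ be the point of $[-1/a,1/a]$ closest to $\hat g_i/\hat f_i$. In all other cases let $\hat q_i:=0$. Put $w_i^h:=x_i/u_i+\hat q_i$. The final weights $\hat\wb$ are defined as follows.
\begin{itemize}
\item If $n\delta_n^2\le1$, then $\hat w_i:=x_i/u_i$.
\item Otherwise $\hat\wb:=\wb^{\hat h}$, where $\hat h$ is the smallest point $h$ of the grid $\{2^j\sin\delta_n:j\ge0\}\cap(0,1]$ such that $\|\wb^h\|^2\ge d\,\omega_h^{-9/4}$. If there is none, $\hat h$ is the largest grid point.
\end{itemize}
We can now state the main result of the paper.

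\begin{theorem}\label{main}
Let $p=p_n\to\infty$ arbitrarily, fix $\bar\varphi<\pi/2$, and let $\delta_n\in[0,\bar\varphi]$. Tests that are uniformly optimal beyond $\delta_n$ exist if and only if
\[
{\rm(i)}\ \ n\le p-2\ \text{ for all large }n,\qquad\text{and}\qquad{\rm(ii)}\ \ \min(n,\delta_n^{-2})=o(\sqrt p).
\]
When {\rm(i)} and {\rm(ii)} hold, the similar tests $\psi(\hat\wb)$ are uniformly optimal beyond $\delta_n$.
\end{theorem}

Necessity is proved in Section~\ref{nec}. The power of $\psi(\hat\wb)$ does not depend on $\vb$, so sufficiency follows from Theorem~\ref{env}, Lemmas~\ref{moments} and~\ref{power}, and the next result.

\begin{proposition}\label{weights}
Under {\rm(i)} and {\rm(ii)}, ${\rm err}(\hat\wb)=o_\PP(1)$ for every sequence $F_n$ and all positive $\varphi_n\in[\delta_n,\bar\varphi]$.
\end{proposition}

Its proof uses the following risk bound, which is established in the Appendix. The bound has no logarithmic factor because the bandwidth varies with $x$, and this is what allows us to reach the exact threshold in (ii).

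\begin{lemma}\label{risk}
Let $N:=n\E[x^2]$. There is a constant $C$, depending only on $K$ and $\bar\varphi$, such that for all large $d$, all $2\le n\le d$, all $F$, all $\varphi\le\bar\varphi$ and all $h\in[d^{-1/4},s]$,
\[
\E\|\wb^h-\sigb\|^2\le C\,\omega_h^{-5/2}(d+N).
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{weights}]
We may treat the two cases in the definition of $\hat\wb$ separately. In the first, $n=o(\sqrt d)$, and \eqref{drift} gives $\E\|\tau\hat\wb-\mb\|^2\le Cn$, which suffices. In the second, $d^{1/4}\sin\delta_n\to\infty$, so $\omega_h\to\infty$ uniformly over the grid.

We first show that
\begin{equation}\label{Nbound}
N=O_\PP(d+\|\sigb\|^2).
\end{equation}
We may assume that $N/d\to\infty$. Since $x_i^2\le d$, the sum $\sum_ix_i^2$ has variance at most $dN$, so it equals $N(1+o_\PP(1))$. By \eqref{drift}, $x_i-u_i\sigma_i=\E[\beta_i\Gamma_i|t_i]/s$. By \eqref{geom}, the sum $\sum_ix_i(x_i-u_i\sigma_i)$ therefore has mean $n\E[\beta^2]=o(N)$. Its variance is at most $n\E[x^2\Gamma^2]/s^2\le C(n+N)\sqrt d=o(N^2)$. Here we used that, for any function $H\ge0$,
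\begin{equation}\label{indep}
\E[(1+x^2)H(\Gamma)]\le2(1+\E[x^2])\,\E[(1+\Gamma^2)H(\Gamma)],
\end{equation}
which holds because $x^2\le2c^2dT^2+2\Gamma^2$ and $c^2d\,\E[T^2]\le\E[x^2]$. Hence $\sum_ix_iu_i\sigma_i=N(1+o_\PP(1))$, and the Cauchy--Schwarz inequality gives \eqref{Nbound}.

The grid is geometric, so $\sum_h\omega_h^{-1/10}\to0$. By Lemma~\ref{risk} and Markov's inequality, with probability tending to one, $\|\wb^h-\sigb\|^2\le\omega_h^{-12/5}(d+N)$ at all grid points $h\le s$. By \eqref{Nbound}, again with probability tending to one,
\begin{equation}\label{simul}
\|\wb^h-\sigb\|^2\le\omega_h^{-7/3}(d+\|\sigb\|^2)\quad\text{at all grid points }h\le s.
\end{equation}

Fix $\eps>0$. If $\|\mb\|^2\le\eps\sqrt d$, then ${\rm err}(\hat\wb)\le\eps$, by taking $k=0$. Otherwise, let $h$ be the grid point in $(s/2,s]$. Then $\|\sigb\|^2\ge\eps\bar c^2d/(4\omega_h^2)$. Under \eqref{simul}, it follows that $\|\wb^h\|^2\ge\|\sigb\|^2/2\ge d\,\omega_h^{-9/4}$ for large $n$. So $\hat h\le s$, and $\hat h$ meets the threshold in its definition. Applying \eqref{simul} at $\hat h$ yields
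\[
\|\hat\wb-\sigb\|^2\le\omega_{\hat h}^{-1/12}\|\hat\wb\|^2+\omega_{\hat h}^{-7/3}\|\sigb\|^2 .
\]
Therefore $\|\hat\wb-\sigb\|=o(\|\sigb\|)$, and taking $k=\tau$ gives ${\rm err}(\hat\wb)=o(1)$.
\end{proof}

\section{Spiked covariance matrices}\label{spike}

Let $\Yb$ be centered normal with covariance matrix proportional to $\mathbf I_p+\lambda\thetab\thetab'$, where $\lambda\ge0$. Then $\Xb=\Yb/\|\Yb\|$ has a distribution $\mathcal R(\thetab,F^\lambda)$. This observation was used in \cite{LPV} to turn the Watson test into a test that the spike points in the direction $\thetab_0$. Tests of this hypothesis are studied in \cite{PRV} for fixed $p$, and in \cite{WYH} for $p$ proportional to $n$. Put
\[
b:=\frac{\lambda cs}{1+\lambda c^2},\qquad \iota:=\frac{\lambda^2c^2s^2}{1+\lambda c^2}\le\lambda s^2 .
\]

\begin{lemma}\label{spikelem}
{\rm(i)} For any sequence $\lambda_n\ge0$, samples from $F^{\lambda_n}$ satisfy $\PP[Z_{(1)}>2Z_{(2)}]\to0$.
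{\rm(ii)} Under $F^\lambda$, for $\varphi\in(0,\bar\varphi]$ and large $d$, we have $\E(m(t)-bx/u)^2\le C(1+\iota)/d$ and $\E[m(t)^2]\le C(\iota+1/d)$.
\end{lemma}

\begin{theorem}\label{spiketheo}
Let $n\le p-2$, $\lambda_n\ge0$ and $\varphi_n\in(0,\bar\varphi]$, and assume that $n\iota/\sqrt{2p}\to\ell<\infty$. Then, for tests based on $\Xb_1,\dots,\Xb_n$,
\[
\Env_n(F^{\lambda_n},\varphi_n)\to\Phi(\ell-z_\alpha),
\]
and the test with weights $w_i=x_i/u_i$ attains this limit. If also $\lambda_n=o(p)$, then the power of the modified Watson test of \cite{LPV} tends to $\alpha$, whatever the value of $\ell$.
\end{theorem}

\begin{proof}
Note that $\iota=o(\sqrt d)$. By Lemma~\ref{spikelem}, (R) holds and $\|b\wb-\mb\|^2=o_\PP(\sqrt d)$, so ${\rm err}(\wb)=o_\PP(1)$. Take the proportionality constant to be one, and let $R_i$ be the norm of the projection of $\Yb_i$ on $\thetab_0^\perp$. Then $b^2w_i^2=\iota G_i^2d/R_i^2$ with i.i.d.\ standard normal $G_i$'s, and $\max_i|R_i^2/d-1|=o_\PP(1)$. Hence $\|\mb\|^2=n\iota+o_\PP(\sqrt d)$ and $\max_im_i^2=o_\PP(\sqrt d)$, so $\Lambda\to\ell$ in probability. Theorem~\ref{env} and Lemma~\ref{power} give the first two claims.

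The modified Watson test rejects when $\sqrt2\,D(\mathbf u)Q(\mathbf u)/\|\mathbf u\|^2>z_\alpha$, where $\mathbf u=(u_1,\dots,u_n)'$. If $\lambda_n=o(p)$, then $\|\mathbf u\|^2/n$ and $\sqrt2D(\mathbf u)/n$ tend to one in probability. Since $\E[u\,m(t)]=\sqrt d\,\E[\vb'\Xb]=0$, the sum $\sum_{i<j}u_iu_jm_im_j$ has second moment at most $n^2(\E[m(t)^2])^2=o(n^2d)$. So $\Delta(\mathbf u)=o_\PP(1)$, and Lemma~\ref{power}(i) applies.
\end{proof}

For fixed $\lambda>0$ and $\sqrt p\ll n\ll p$, the angles with $0<\ell<\infty$ are of order $p^{1/4}/\sqrt n\gg p^{-1/4}$. They thus lie in the range where $\psi(\hat\wb)$ is optimal without any knowledge of the spiked model.

\section{Necessity of the conditions}\label{nec}

The following two propositions, applied along subsequences, complete the proof of Theorem~\ref{main}. In both, $\psi_n$ is any sequence of tests with asymptotic level $\alpha$, and its \emph{regret} is $\Env_n(F_n,\varphi_n)-\Pow_n(\psi_n;F_n,\varphi_n)$.

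We will draw $F$ from a prior under which $\PP[Z_{(1)}>2(Z_{(2)}+p^{-1/4})]\to0$ on average. By Markov's inequality, there are then sets $\mathcal F_n$, with prior probability tending to one, on which this convergence is uniform. Every sequence $F_n\in\mathcal F_n$ satisfies (R).

\begin{proposition}
If $n\ge p-1$, then for any angles $\varphi_n\in(0,\bar\varphi]$ there is a sequence $F_n$ satisfying {\rm(R)} along which the regret is at least $1-\alpha-o(1)$.
\end{proposition}

\begin{proof}
Let $F$ have finite support. As in other problems with a discrete hidden direction \cite{ZSWB}, the data then satisfy exact linear constraints. Let $\mathcal N$ be the event that $u_1,\dots,u_d>0$ and that, for some unit vector $\vb$, the numbers $ct_i+su_i\vb'\Sb_i$, $i\le d$, all lie in the support of $F$. This event has probability one under every alternative at angle $\varphi$.

Under the null, given the $t_i$'s, it requires that $\rb'\boldsymbol\Omega^{-1}\rb=1$ for one of finitely many vectors $\rb$, where $\boldsymbol\Omega=(\Sb_i'\Sb_j)_{i,j\le d}$. The off-diagonal entries of $\boldsymbol\Omega$ have a joint density, and $\rb'\boldsymbol\Omega^{-1}\rb$ is either zero or a nonconstant rational function of them. So $\mathcal N$ has null probability zero. The test equal to $1$ on $\mathcal N$ and to $\alpha$ elsewhere is similar, whence $\Env_n(F,\varphi)=1$.

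Now let $F$ be the empirical distribution of $n^3$ independent draws from $F^0$, the distribution of $T$ under uniformity. Averaged over $F$, the sample is within $1/n$ in total variation of a uniform sample, which is a null distribution. So the average of $\Pow_n(\psi_n;F,\varphi_n)$ is at most $\alpha+o(1)$. The sets $\mathcal F_n$ exist by Lemma~\ref{spikelem}(i), and the result follows.
\end{proof}

\begin{proposition}
Let $n\le p-2$ and $\min(n,\delta_n^{-2})\ge A\sqrt d$ for a constant $A>0$. Then there are $F_n$ satisfying {\rm(R)} and $\varphi_n\in[\delta_n,\bar\varphi]$ along which the regret has a positive lower limit. If $\min(n,\delta_n^{-2})/\sqrt d\to\infty$, this lower limit can be made at least $1-\alpha$.
\end{proposition}

\begin{proof}
Fix a small $\eps>0$. Constants $C$ in this proof do not depend on $\eps$ or $A$. Choose $\varphi$ such that $s^{-2}=A\sqrt d$; then $\varphi\in[\delta_n,\bar\varphi]$ for large $n$. Put
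\[
1+\lambda:=\eps^2/s^2,\qquad J:=\lceil\eps^3/s^2\rceil,\qquad B:=\eps^5A,\qquad k:=B\sqrt d=\eps^5/s^2\le n .
\]
Draw atoms $T^{(1)},\dots,T^{(J)}$ independently from $F^\lambda$, and let
\[
F:=\Big(1-\frac kn\Big)F^0+\frac k{nJ}\sum_{j=1}^J\delta_{T^{(j)}} .
\]
Each observation has a label, which says whether it comes from $F^0$ or from a given atom. In the latter case we call it \emph{special}. The number of atoms that are used tends to infinity, and with probability tending to one all other observations have $Z_i\le p^{-1/4}$. So the sets $\mathcal F_n$ exist, by Lemma~\ref{spikelem}(i). Averaged over the prior, a special observation has distribution $\mathcal R(\thetab,F^\lambda)$, and its Gaussian representation gives
\begin{equation}\label{special}
\E(y+\Gamma)^2=\eps^2+o(1),\qquad\E[y^4]\le C .
\end{equation}

\emph{The average power is small.} Let $\mathcal G$ be generated by the $t_i$'s, the labels, and the atoms that are used at least twice. Given $\mathcal G$, the $y_i$'s are independent; let $\bar\mb$ be the vector of their means. A non-special $y_i$ has density $\nu$. A special observation that does not share its atom has the conditional distribution $\mu_{t_i}$ associated with $F^\lambda$. A special observation shares its atom with probability at most $k/J\le\eps^2$. Lemma~\ref{spikelem}(ii) and \eqref{special} thus give $\E\|\bar\mb\|^2\le C\eps^2k$ for large $n$.

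Lemma~\ref{upper} applies given $\mathcal G$: (a) follows from Lemma~\ref{moments}(i), and (c) holds because only $O_\PP(\sqrt d)$ observations are special. So replacing the signs with uniform ones lowers the conditional rejection probability by at most $\|\bar\mb\|^2/\sqrt d+o_\PP(1)$. After this replacement, the sample has a null distribution for each $F$. Hence the prior average of $\Pow_n(\psi_n;F,\varphi)$ is at most $\alpha+C\eps^2B+o(1)$.

\emph{The envelope is large.} Let $x^*$ be the point of $\{c\sqrt d\,T^{(j)}:j\le J\}$ nearest to $x$, and put $g(x):=s^{-1}(x^*-x)\,\I[|x|>\log d]$. For a special observation, \eqref{geom} shows that $|g(x)|\le|\Gamma|$. Moreover $g(x)=-\beta\Gamma$, unless $|x|\le\log d$ or another point $c\sqrt d\,T^{(j)}$ lies within $2s|\Gamma|$ of its own point $c\sqrt d\,T$. The density of $F^\lambda$ is at most $C\sqrt d\,s/\eps$ on $[-\frac12,\frac12]$. So the first exception has probability $o(1)$. Given $(T,\Gamma)$ with $|T|\le\frac14$, the second has probability at most $CJs^2|\Gamma|/\eps\le C\eps^2|\Gamma|$. Since $T=o_\PP(1)$, we get $\E(g(x)+\Gamma)^2\le C\eps^2+o(1)$.

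By Markov's inequality, with prior probability at least $1-C\eps^2-o(1)$, the distribution $F$ lies in $\mathcal F_n$ and a special observation satisfies, given $F$,
\[
\E(y+\Gamma)^2\le0.01,\qquad\E(g(x)+\Gamma)^2\le0.01,\qquad\E[y^4]\le\log d .
\]
Fix such an $F$. As $\E[\Gamma^2]=1$, special observations have $\E[y^2-(y-g(x))^2]\ge0.81-0.04$. The other observations have $\E[y|t]=0$ and $n\E[g(x)^2]=o(1)$, because $|g|\le2\sqrt d/s$. Therefore the regression function $m$ of $F$ satisfies
\[
n\E[m(t)^2]\ge n\E[2yg(x)-g(x)^2]\ge0.77k-o(1),\qquad n\E[m(t)^4]\le k\log d=o(d).
\]
Since $2d\Lambda^2=\|\mb\|^4-\sum_im_i^4$, Chebyshev's inequality gives $\PP[\Lambda\ge B/2]\to1$. By Theorem~\ref{env}, $\Env_n(F,\varphi)\ge\Phi(B/2-z_\alpha)-o(1)$, uniformly over these $F$.

\emph{Conclusion.} The envelope is never below $\alpha$. So the average regret over $\mathcal F_n$ is at least
\[
(1-C\eps^2)\{\Phi(B/2-z_\alpha)-\alpha\}-C\eps^2B-o(1).
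\]
For fixed $A$ and small $\eps$, the term in braces is of order $B$, so the limit is positive. If $A$ may be arbitrarily large, take $A=\eps^{-6}$. The limit then tends to $1-\alpha$ as $\eps\to0$, and a diagonal argument finishes the proof.
\end{proof}

\appendix
\section*{Appendix: proofs of the lemmas}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\begin{proof}[Proof of Lemma~\ref{moments}]
(i) Let $r_0$ be the point of $[-1,1]$ closest to $\tau t/u$. By \eqref{drift}, $|r-r_0|\le\min\{2,|\xi|/(c\sqrt{1-\xi^2})\}\le3|\xi|/\bar c$. Since $r_0$ is $\mathcal G$-measurable, $|y-\E[y|\mathcal G]|\le3(|\Gamma|+\E[|\Gamma|\,|\,\mathcal G])/\bar c$. The even moments of $\Gamma$ are at most those of $G$. Hence, by convexity, $\E V^8\le\E\exp(288\eta\Gamma^2/\bar c^2)\le\E e^{G^2/4}=\sqrt2$.

(ii) By \eqref{geom}, $r/\sqrt{1-r^2}=(sT/\beta-c\xi)/\sqrt{1-\xi^2}$. With probability tending to one, $\max_i|\xi_i|\le d^{-1/4}$, and then
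\[
\tfrac12\min(1,sZ_i)-d^{-1/4}\le|r_i|\le2\min(1,sZ_i)+2d^{-1/4}\qquad\text{for all }i.
\]
Part (i) gives $\max_i|y_i-m_i|=O_\PP(d^{1/4})$. So (R) implies that the two largest $|m_i|$'s satisfy $m_{(1)}=O_\PP(m_{(2)}+d^{1/4})$. As $m_{(1)}m_{(2)}\le\sqrt d\Lambda$, we obtain $m_{(1)}^2=O_\PP(\sqrt d(1+\Lambda))$. The claim follows from $\|\mb\|^4\le2d\Lambda^2+m_{(1)}^2\|\mb\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{rigid}]
By Lemma~\ref{moments}(i) and \eqref{drift}, the variables $W(t):=\int e^{\eta y^2/2}\mu_t(dy)$, $y$ and $\tau x/u$ are $O_\PP(1)$. If $|T|=1$, then $|y|=\sqrt d$ and $|t|=c$. This event therefore has vanishing probability and does not affect $\mu_t$ at other values of $t$, so we may assume that $|T|<1$. By \eqref{geom}, the joint distribution of $(t,T)$ is then
\[
\big[u^2(1-y^2/d)\big]_+^{(d-3)/2}\,dt\,\tilde F(dT),\qquad y=y(t,T)=\frac{\sqrt d\,(T-ct)}{su},
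\]
with $\tilde F(dT)\propto\beta^{2-d}F(dT)$. We use the versions of $\mu_t$, and of the density $f_0$ of $t$, given by this formula.

The idea is that shifting $t$ tilts $\mu_t$ exponentially. Fix $a\in\mathbb R$ and $M>0$, and put $t_a:=t+a\tau u/\sqrt d$ and $u_a^2:=1-t_a^2$. Uniformly on the interval $\{t:|\tau x/u|\le M\}$,
\[
\frac{u_a^2}{u^2}=1-\frac{2a\tau x/u+a^2\tau^2}d=1+O(1/d),\qquad\frac{dt_a}{dt}=1+O(1/d),
\]
and $y(t_a,T)=(u/u_a)(y(t,T)-a)$. Hence, for each continuous $\chi$ with compact support, uniformly on this interval,
\begin{equation}\label{tilt}
\frac{f_0(t_a)}{f_0(t)}\int\chi\,d\mu_{t_a}=e^{-a^2/2}\Big(\frac{u_a}u\Big)^{d-3}\Big\{\int\chi(y-a)e^{ay}\mu_t(dy)+o(1)\Big\}.
\end{equation}
The factor in front of the braces is bounded away from $0$ and $\infty$.

Let $\mathcal T:=\{t:|\tau x/u|\le M,\ W(t)\le M\}$. Take $\chi$ to be a cutoff function, with values in $[0,1]$ and equal to one on a large interval. Then \eqref{tilt} gives $f_0(t)\le C_Mf_0(t_a)$ on $\mathcal T$. A change of variables yields $\PP[t\in\mathcal T,\ t_a\in\mathcal N]\le2C_M\PP[t\in\mathcal N]$ for all Borel sets $\mathcal N$. So, on $\{t\in\mathcal T\}$, we have $m(t_a)=o_\PP(1)$ and $W(t_a)=O_\PP(1)$. Using cutoffs in \eqref{tilt} again, we find that $f_0(t_a)/f_0(t)=O_\PP(1)$ there. Now take $\chi(y)$ equal to $y$ times a cutoff. The tails of the two integrals are controlled by $W(t_a)$ and $W(t)$. As $M$ is arbitrary, we conclude that
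\begin{equation}\label{stein}
\int(y-a)e^{ay}\mu_t(dy)=o_\PP(1)\qquad\text{for each }a\in\mathbb R .
\end{equation}

The functionals in \eqref{stein} are continuous on the weakly compact set $\{\mu:\int e^{\eta y^2/2}d\mu\le M\}$. They all vanish only if the moment generating function of $\mu$ is $e^{a^2/2}$. By compactness, for each $\eps>0$, finitely many of them have a maximum modulus that is bounded away from zero on the subset where $\varrho(\mu)\ge\eps$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{power}]
The largest variance $\bar\gamma$ of the $y_i$'s is $O(\max_iV_i)=O(d^{1/8})$. Put $\tilde w_i:=w_i\sqrt{1-r_i^2}$. Then
\[
Q(\wb)=\frac{\sum_{i<j}w_iw_jy_iy_j}{\sqrt d\,D(\wb)}+\frac{\sqrt d}{D(\wb)}\sum_{i<j}\tilde w_i\tilde w_j\Ub_i'\Ub_j .
\]
The first term has mean $\Delta(\wb)$. Split it into its linear and quadratic parts in the $e_i$'s, and use $\sum_iw_i^2(\sum_{j\ne i}w_jm_j)^2\le2D(\wb)^2\|\mb\|^2$. This bounds its variance by $(2\bar\gamma\|\mb\|^2+\bar\gamma^2)/d=o(1+\Lambda)$. The second term has second moment at most $d/(d-1)$. If $\Lambda=O(1)$, then $\max_i|y_i|\le\|\mb\|+(\sum_ie_i^4)^{1/4}=O_\PP(d^{1/4})$, so $D(\tilde\wb)/D(\wb)\to1$ in probability. Proposition~\ref{null}, applied in dimension $d-1$ given the $y_i$'s, proves (i).

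For any $k\ge0$, compare the vectors $(k^2w_iw_j)_{i<j}$ and $(m_im_j)_{i<j}$. The triangle and Cauchy--Schwarz inequalities give
\[
\sqrt d\,|\Delta(\wb)-\Lambda|\le2\Big(\sum_{i<j}(k^2w_iw_j-m_im_j)^2\Big)^{1/2}\le2\|k\wb-\mb\|\,(\|k\wb\|+\|\mb\|).
\]
This remains true if the first vector is zero, because $|\Delta|\le\Lambda$. So ${\rm err}(\wb)\to0$ implies $\Delta(\wb)=\Lambda+o(1+\Lambda)$. Along subsequences where $\Lambda$ is bounded, (ii) follows from (i). Along those where $\Lambda\to\infty$, the moment bounds above show that $Q(\wb)\to\infty$ in probability.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{upper}]
We use the truncated second moment method; see \cite{IS}. Passing to a subsequence, assume that $n/d$ converges, that $\|\mb\|^2/\sqrt d\to M_2$ and that $\sum_im_i^4/d\to M_4$. Then $\Lambda\to\ell$, where $\ell^2=(M_2^2-M_4)/2$.

\emph{Step 1: reduction to densities.} The distribution of the signs is rotation invariant, so it is determined by that of their Gram matrix. Given $\rb\in(-1,1)^n$, the off-diagonal entries of this matrix are an invertible affine function of the $\Ub_i'\Ub_j$'s, which have a joint density because $n\le d-1$. The distribution of the signs is therefore continuous in $\rb$, in total variation. Also $\PP[\max_i|r_i|=1]\to0$. So we may shrink each $y_i$ slightly and add a sufficiently small uniform noise, and assume that $r_i$ has a density $g_i$ with respect to the distribution of $\xi$. Then $d\PP_1/d\PP_0=\E_\vb\prod_ig_i(\vb'\Sb_i)$.

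\emph{Step 2: truncation.} Let $\gamma_i:={\rm Var}[y_i]$. For fixed $M$, the indices with $V_i>M$ contribute $O(n/M^6)$ to $\sum_i(\gamma_i-1)^2$. All but $o(d)$ of the others have $|m_i|\le1$ and $\varrho(\mu_i)=o(1)$, so that $\gamma_i\to1$ by uniform integrability. Hence $\sum_i(\gamma_i-1)^2=o(d)$. Together with $\max_iV_i=O(d^{1/8})$, this gives
\begin{equation}\label{vars}
\sum_i\gamma_i=n+o(d),\qquad\sum_i\gamma_i^2=n+o(d),\qquad\sum_im_i^2V_i=O(d^{5/8}).
\end{equation}
By Chebyshev's inequality, applied to $\sum_iy_i^2$ and $\sum_ie_i^4$, there are $\eps_n\to0$ and $C$ such that
\[
\mathcal A:=\Big\{\Big|\sum_iy_i^2-n\Big|\le\eps_nd,\quad\sum_iy_i^4\le Cd\Big\}
\]
has probability tending to one. On $\mathcal A$, $\max_ir_i^2=O(d^{-1/2})$.

If $n\le d-2$, let $\mathcal B$ be the sure event. If $n=d-1$, let $\mathcal B$ be the event that $\sum_i(\ab'\Sb_i)^2\ge d^{-6}\|\ab\|^2$ for all $\ab\perp\vb$. In the latter case, the square matrix with rows $\Ub_i$ has smallest singular value at least $n^{-1/2}$ times the smallest distance from a row to the span of the others. Each such distance has a density bounded by $C\sqrt d$. Hence $\PP_1[\mathcal A\setminus\mathcal B]=O(n^{3/2}d^{1/2}d^{-3})=o(1)$. Define
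\[
\mathcal L:=\E_\vb\Big[\I_{\mathcal A\cap\mathcal B}\prod_ig_i(\vb'\Sb_i)\Big],\qquad\text{with }y_i=\sqrt d\,\vb'\Sb_i .
\]
Then $\E_0|\mathcal L-d\PP_1/d\PP_0|\to0$. We will show that
\begin{equation}\label{second}
\limsup\E_0[\mathcal L^2]\le e^{\ell^2}.
\end{equation}

\emph{Step 3: two replicas.} Let $\vb,\tilde\vb$ be unit vectors with $\vb'\tilde\vb=\rho$, and let $\Sb$ be uniform. The joint density of $(y,\tilde y)=\sqrt d(\vb'\Sb,\tilde\vb'\Sb)$, divided by the product of its marginals, is
\[
\mathcal K_\rho(y,\tilde y)=\frac{c_d\,(1-q/d)_+^{(d-4)/2}}{\sqrt{1-\rho^2}\ \Theta^{(d-3)/2}},\qquad
q:=\frac{y^2+\tilde y^2-2\rho y\tilde y}{1-\rho^2},\quad\Theta:=\Big(1-\frac{y^2}d\Big)\Big(1-\frac{\tilde y^2}d\Big).
\]
Here $c_d=(d-2)/(2\pi d\,\nu(0)^2)=1-1/(2d)+O(d^{-2})$, by Stirling's formula.

Suppose that $n=d-1$, that $\mathcal A\cap\mathcal B$ holds for $\vb$, and that $\zeta:=\sqrt{1-\rho^2}\le d^{-4}$. Write $\tilde\vb=\rho\vb+\ab$, where $\ab\perp\vb$ and $\|\ab\|=\zeta$. Since $\|\rb\|^2\le2$ and $1-|\rho|\le\zeta^2$, the vector $\tilde\rb=(\tilde\vb'\Sb_i)_i$ satisfies
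\begin{equation}\label{window}
d^{-4}\zeta\le\|\tilde\rb-{\rm sign}(\rho)\rb\|\le d\,\zeta .
\end{equation}
If $n=d-1$, let $\mathcal I=\mathcal I(\rb,\tilde\rb)$ be the set of $\rho$ for which $\zeta>d^{-4}$ or \eqref{window} holds. If $n\le d-2$, let $\mathcal I:=(-1,1)$. In both cases,
\begin{equation}\label{logint}
\int_{\mathcal I}(1-\rho^2)^{(d-3-n)/2}d\rho\le C\log d .
\end{equation}
From now on, $(\tilde y_i)$ is an independent copy of $(y_i)$, and $\mathcal A^2$ is the event that both satisfy $\mathcal A$. Since $\rho$ has density $\sqrt d\,\nu(\sqrt d\rho)\le C\sqrt d(1-\rho^2)^{(d-3)/2}$ when $\vb,\tilde\vb$ are independent and uniform,
\begin{equation}\label{integral}
\E_0[\mathcal L^2]\le\int_{-1}^1\E\Big[\I_{\mathcal A^2}\,\I[\rho\in\mathcal I]\prod_i\mathcal K_\rho(y_i,\tilde y_i)\Big]\sqrt d\,\nu(\sqrt d\rho)\,d\rho .
\end{equation}
Put $\kappa=\kappa(\rho):=\rho/(1-\rho^2)$.

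\emph{Step 4: the range $|\rho|\ge\rho_0$ is negligible, for any fixed $\rho_0>0$.} We treat $\rho>0$; for $\rho<0$, replace $\tilde y$ with $-\tilde y$. On $\mathcal A^2$, we have $\prod_i\Theta_i^{-(d-3)/2}\le e^{n+o(d)}$. Since $q=(y^2+\tilde y^2)/(1+\rho)+\kappa(y-\tilde y)^2$, it follows that, uniformly in $\rho$,
\begin{equation}\label{far}
(1-\rho^2)^{n/2}\prod_i\mathcal K_\rho(y_i,\tilde y_i)\le\exp\Big\{\frac{n\rho}{1+\rho}-\Big(1-\frac4d\Big)\frac\kappa2\sum_i(y_i-\tilde y_i)^2+o(d)\Big\}.
\end{equation}
If $n/d\to0$, this is $e^{o(d)}$. As $(1-\rho^2)^{(d-3-n)/2}$ is exponentially small in $d$, the claim follows.

Otherwise, (c) and the inequality of arithmetic and geometric means give, for fixed $\kappa_1>0$,
\[
\E\exp\Big\{-\frac{\kappa_1}2\sum_i(y_i-\tilde y_i)^2\Big\}\le\big\{(1+2\kappa_1)^{-1/2}+o(1)\big\}^n .
\]
With $a:=2\rho/(1+\rho)\in(0,1)$, we have $1+2\kappa=1+a+a^2/(2(1-a))>e^a$. Moreover, $\kappa\to\infty$ as $\rho\to1$. So $[\rho_0,1]$ is covered by finitely many intervals $[\rho_1,\rho_2]$, each with a number $\kappa_1<\kappa(\rho_1)$ such that $e^{\rho_2/(1+\rho_2)}(1+2\kappa_1)^{-1/2}<1$. Hence the supremum of the right-hand side of \eqref{far} over $\rho\ge\rho_0$ has an expectation that is exponentially small in $d$. The claim now follows from \eqref{logint}.

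\emph{Step 5: the range $|\rho|\le\rho_0$.} We have $\mathcal K_\rho=c_d\{(1-\rho^2)\Theta\}^{-1/2}(1+z)_+^{(d-4)/2}$, where
\[
z:=\frac{1-q/d}\Theta-1=\frac2{d\Theta}\Big\{\kappa y\tilde y-\frac{\rho\kappa}2(y^2+\tilde y^2)-\frac{y^2\tilde y^2}{2d}\Big\}.
\]
On $\mathcal A^2$, we have $(1-4/d)/\Theta_i=1+O((1+y_i^2+\tilde y_i^2)/d)$ and $n\log c_d-\frac12\sum_i\log\Theta_i=n/(2d)+o(1)$. Using $(1+z)_+\le e^z$ and the definition of $\mathcal A$, we obtain
\begin{equation}\label{near}
\log\prod_i\mathcal K_\rho(y_i,\tilde y_i)\le\kappa\sum_iy_i\tilde y_i+I_n-\frac{n\rho^2}2+C(|\rho|+d\rho^4)+o(1+d\rho^2),
\end{equation}
where $I_n:=(n-\sum_iy_i^2\tilde y_i^2)/(2d)\le1/2$. By \eqref{vars}, the sum $\sum_iy_i^2\tilde y_i^2$ has mean $\sum_i(m_i^2+\gamma_i)^2=M_4d+n+o(d)$. Its variance is at most $C\sum_i(1+m_i^6)V_i^2=O(d^{7/4})$. Thus $I_n\to-M_4/2$ in probability.

Next, write $y_i\tilde y_i=m_i^2+e_i\tilde e_i+m_i(e_i+\tilde e_i)$. Taylor's formula and $2|e_i\tilde e_i|\le e_i^2+\tilde e_i^2$ give $\log\E e^{ae_i\tilde e_i}\le a^2\gamma_i^2/2+C|a|^3V_i^2$ for $|a|\le\eta$. Also $\E\exp(\eta e_i^2/V_i)\le V_i^{1/V_i}<2$, which gives the sub-Gaussian bound $\log\E e^{ae_i}\le Ca^2V_i$ for all $a$. Apply H\"older's inequality, with exponent $1+d^{-1/4}$ for the terms $e_i\tilde e_i$ and $1+d^{1/4}$ for the terms $m_i(e_i+\tilde e_i)$. By \eqref{vars}, for $|\kappa|\le\eta/2$,
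\begin{equation}\label{mgf}
\log\E\exp\Big(\kappa\sum_iy_i\tilde y_i\Big)\le\kappa\|\mb\|^2+\frac{n\kappa^2}2+Cd|\kappa|^3+o(d)\kappa^2 .
\end{equation}

Substitute $\rho=g/\sqrt d$. If $\rho_0$ is small enough, \eqref{near} and \eqref{mgf} bound the expectation in \eqref{integral} by $\exp(C+C|g|+g^2/10)$, while $\nu(g)\le Ce^{-g^2/3}$. For fixed $g$, the variable $\exp(\kappa\sum_iy_i\tilde y_i)$ is bounded in $L^2$, by \eqref{mgf} at $2\kappa$. So $I_n$ may be replaced with its limit, and the upper limit of the expectation is at most $\exp(gM_2-M_4/2)$. By the reverse Fatou lemma, this range contributes at most $\E\exp(GM_2-M_4/2)=e^{\ell^2}$ in the limit. This proves \eqref{second}.

\emph{Step 6: conclusion.} By Proposition~\ref{null} and Lemma~\ref{power}, $Q:=Q(\mb)$ converges in distribution to $G$ under $\PP_0$ and to $G+\ell$ under $\PP_1$. Let $\chi(z):=\min(e^{\ell z-\ell^2/2},M)$. By \eqref{second},
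\[
\limsup\E_0(\mathcal L-\chi(Q))^2\le e^{\ell^2}-2\E\chi(G+\ell)+\E\chi(G)^2=\E\big(e^{\ell G-\ell^2/2}-\chi(G)\big)^2 ,
\]
which tends to zero as $M\to\infty$. Take any tests with $\E_0[\psi]\to a$. Since $\chi$ is nondecreasing,
\[
\limsup\E_0[\psi\chi(Q)]\le\E\big[\chi(G)\,\I[G>\Phi^{-1}(1-a)]\big]\le\Phi(\ell+\Phi^{-1}(a)).
\]
As $\E_1[\psi]=\E_0[\psi\mathcal L]+o(1)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{risk}]
Write $L=L_h$, so that $L\le d^{3/8}$, and regard $\sigma=m/\tau$ as a function of $x$. For a sufficiently large constant $C_0$, let
\[
H(x):=C_0\,\E\big[e^{C_0|\Gamma|}/(1-\xi^2)\,\big|\,x\big]\ge1 .
\]
By Jensen's inequality and \eqref{indep}, for large $d$,
\begin{equation}\label{Hbound}
n\E[(1+x^2)H(x)^{12}]\le C(n+N).
\end{equation}

\emph{Step 1: the density of $x$.} If $\beta<\bar c/4$, then $|t|>\bar c/2$. So, for $|x|\le L+1$, the variable $x$ has density
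\[
f(x)=\int_{\beta\ge\bar c/4}\nu\Big(\frac{x-c\sqrt d\,T}{s\beta}\Big)\frac{F(dT)}{s\beta}.
\]
For $j\le6$ and $|\tilde g-g|\le4/\bar c$, we have $|\nu^{(j)}(\tilde g)|\le C\nu(g)e^{C|g|}+Ce^{-d/20}$. Indeed, if $|g|\le\sqrt d/2$, then near $g$ the first derivative of $\log\nu$ is $O(1+|g|)$ and the next five are bounded. If $|g|>\sqrt d/2$, then $1-\tilde g^2/d\le8/9$. Consequently, for $|x|\le L$,
\begin{equation}\label{deriv}
f^*(x):=\max_{0\le j\le6}\ \sup_{|z-x|\le s}s^j|f^{(j)}(z)|\le f(x)H(x)+Ce^{-d/20}/s .
\end{equation}

\emph{Step 2: Tweedie's formula.} Let $q:=\dot f/f$ on $[-L,L]$ and $q:=0$ elsewhere. From \eqref{drift}, and by differentiating $f$,
\[
s\Big(\sigma-\frac xu\Big)=-\E\Big[\frac{\beta\Gamma}u\,\Big|\,x\Big],\qquad
sq=-\E\Big[\frac{(1-3/d)\Gamma}{\beta(1-\xi^2)}\,\Big|\,x\Big]\quad(|x|\le L).
\]
Both are bounded by $H$ in absolute value. For $|x|\le L$, the two factors multiplying $\Gamma$ differ by at most $C(1/d+\xi^2+T^2+t^2)/(1-\xi^2)$. Since $c|T|\le|t|+|\xi|$, we get $s|\sigma-x/u-q|\le H(1+x^2)/d$ there. Thus $s|\sigma-x/u-q|\le H(1+|x|)/L$ for all $x$, and \eqref{Hbound} gives
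\begin{equation}\label{tweedie}
nh^2\,\E(\sigma-x/u-q)^2\le C(n+N)/L^2 .
\end{equation}

\emph{Step 3: pointwise risk.} Condition on $x_i=x$, with $0<|x|\le L$ and $f(x)>0$. Put $b:=(|x|/L)^{1/5}$, so that the bandwidth is $a=hb\le sb$. We claim that, with all functions evaluated at $x$,
\begin{equation}\label{point}
nfh^2\,\E(\hat q_i-q)^2\le C\Big(\frac1{hb^4}+nfb^{10}H^{12}\Big).
\end{equation}
We always have $h|\hat q_i|\le1/b$ and $h|q|\le H$. If $H>1/b$, the left-hand side is at most $4nfH^2\le4nfb^{10}H^{12}$. If $H\le1/b$ and $f<e^{-d/30}$, it is at most $4nf/b^2\le1/(hb^4)$.

In the remaining case, $|q|\le1/a$, and $f^*\le2fH$ by \eqref{deriv}. Distinguishing whether or not $|\hat f_i-f|\le f/2$, we find that
\[
a|\hat q_i-q|\le4\big(|\hat f_i-f|+a|\hat g_i-\dot f|\big)/f .
\]
By Taylor's formula and the moment conditions on $K$, the estimators $\hat f_i$ and $a\hat g_i$ from \eqref{kde} have biases at most $Cb^6f^*$. Their variances are at most $Cf^*/(na)$. The left-hand side of \eqref{point} is therefore at most $C\{H/(hb^3)+nfb^{10}H^2\}$, which proves the claim because $H\le1/b$.

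Finally, $\int_{-L}^Lb^{-4}dx=10L$ and $b^{10}=x^2/L^2$. Integrating \eqref{point} and using \eqref{Hbound} and \eqref{tweedie}, we obtain
\[
\E\|\wb^h-\sigb\|^2\le C\Big(\frac L{h^3}+\frac{n+N}{h^2L^2}\Big)=C\big\{d\,\omega_h^{-5/2}+(n+N)\,\omega_h^{-3}\big\}.
\]
The result follows since $n\le d$ and $\omega_h\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{spikelem}]
(i) Up to a common factor, the $Z_i$'s are absolute values of Student variables with $d$ degrees of freedom, whose density we denote by $g_d$. The ratio $g_d(2a)/g_d(a)$ decreases in $a>0$ and tends to $e^{-3a^2/2}$ as $d\to\infty$. Given that the second largest value is $a$, the largest exceeds $2a$ with probability at most $2g_d(2a)/g_d(a)$. The second largest value tends to infinity in probability, which proves (i).

(ii) Take $\Yb$ with covariance matrix $\mathbf I_p+\lambda\thetab\thetab'$. Let $Y_0:=\thetab_0'\Yb$ and $Y_1:=\vb'\Yb$. Let $W\sim\chi^2_{d-1}$ be the squared norm of the remaining coordinates, and put $R^2:=Y_1^2+W$. Then $y=\sqrt d\,Y_1/R$ and $x/u=\sqrt d\,Y_0/R$. Given $Y_0$, the variable $Y_1$ is normal with mean $bY_0$ and variance $\gamma:=(1+\lambda)/(1+\lambda c^2)\le\bar c^{-2}$. Also $\E(bY_0)^2=\iota$. Given $(Y_0,R)$, the density of $Y_1$ at $z$ is proportional to
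\[
\exp\Big\{-\frac{(z-bY_0)^2}{2\gamma}+\frac{z^2}2\Big\}(R^2-z^2)_+^{(d-3)/2}.
\]
Its logarithmic derivative has conditional mean zero. Since $t$ is a function of $(Y_0,R)$, this gives
\[
m(t)-bx/u=\gamma\,\E\big[y\,\{1-(d-3)/W\}\,\big|\,t\big].
\]
The second moment of the right-hand side is at most $\gamma^2\,\E[Y_1^2]\,\E[(d/W)\{1-(d-3)/W\}^2]\le C(1+\iota)/d$. Finally, $\E(bx/u)^2\le\iota\,\E[d/W]\le2\iota$.
\end{proof}

\end{document}
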